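# The price of a scalar denoiser on the many-user MAC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spatial coupling with *scalar* approximate message passing (AMP) gives computable achievability bounds for the many-user AWGN MAC, but it ignores the dependence among the entries that belong to one user. We ask how much of the resulting loss a better code can recover. We optimize over all user modulations under a maximal energy constraint, all base matrices for the Gaussian coding matrix, and all per-user final decisions. Let the payload $k$ grow, with user density $\mu\le1$, spectral efficiency $\mu k$ bounded away from zero, and per-user error tending to zero subexponentially. Then scalar denoising costs $\min\{1,1/(4\mu^2k)\}+o(1)$ nats per user. To this accuracy, one-hot modulation is optimal below density $1/(2\sqrt k)$ and uncoded antipodal modulation is optimal above it. For a fixed error $\epsilon\le1/2$, our bounds differ by at most $-\ln(1-\epsilon)+o(1)$ nats.

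## I. Introduction

In the many-user multiple access channel (MAC) of Polyanskiy [1], the number of users is proportional to the blocklength and each user sends $k$ bits. Hsieh, Rush and Venkataramanan [2] showed that spatially coupled Gaussian codebooks with AMP decoding are nearly optimal there. Their denoiser acts jointly on the $M=2^k$ entries of a user's one-hot vector. Kowshik [3], building on [4], denoised each entry separately and obtained bounds that can be evaluated at $k=100$. Liu, Pascual Cobo and Venkataramanan [5] later combined this denoiser with a joint final decision for each user. Scalar denoisers also appear in coded CDMA [6] and unsourced random access [7], and power allocation within the base matrix is studied in [8].

A scalar denoiser treats a one-hot vector as $M$ independent Bernoulli entries, of total entropy about $\ln M+1$. This suggests a loss of one nat per user. The loss might be an artifact of the modulation, since a vector of $k$ independent signs has no dependence to ignore. One could also use several pulses, unequal amplitudes or an outer code. What is the best that scalar AMP can do?

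*Main contribution.* Let $L=\ln M$, let $\epsilon$ be the target error, and put $\nu=(1-\epsilon)\mu$. Define

$$
\mathcal E(\kappa)=\frac{e^{2\nu(L+\kappa)}-1}{2\nu k},\qquad \kappa_0=\min\Big\{1,\frac1{4\nu^2k}\Big\}. \tag{1}
$$

Thus $\mathcal E(\kappa)$ is the Shannon energy-per-bit when a fraction $\epsilon$ of the users is silent and every other user is charged $\kappa$ extra nats. Write the least energy-per-bit of scalar AMP as $\mathcal E(\kappa_{\rm sc})$. In the regime (2) below, with $\ln(1/\epsilon)=o(k)$, we prove

$$
\kappa_0+\ln(1-\epsilon)-o(1)\le\kappa_{\rm sc}\le(1+o(1))\kappa_0 .
$$

Joint denoising needs only $\kappa=o(1)$. To our knowledge, the lower bound is the first converse for scalar AMP that covers all modulations and base matrices. The upper bound improves on the AWGN bound of [3] when $\liminf4\nu^2k>1$.

Both branches of $\kappa_0$ have familiar origins. The first is the entropy count above. The second is the loss of random spreading at high load [9]; coupled CDMA is analyzed in [10]. The main work is to show that nothing beats both. We use the potential method of [11] to reduce this to a single-user problem. We then bound from below the divergence between a reliable code's output and a product law; upper bounds on such divergences appear in [12]. The constant 1 comes from a Poisson anti-concentration bound with value $1/e$, of the kind studied in [13].

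Section II gives the model and Section III the class of schemes. Section IV contains the theorems and proofs, and Section V evaluates (1).

*Notation.* Information is in nats, $h$ is binary entropy, and $\varphi$ is the standard normal density. The letter $Z$ denotes standard normal noise of the appropriate dimension. The constant $C$ is absolute and $C_\tau$ depends only on $\tau$; both may change between lines. We write $O_P(1)$ for a sequence bounded in probability.

## II. System model

### A. Formulation as a linear model

There are $K=\mu n$ users with independent uniform messages $W_u\in[M]$. A *modulation* is a list of $M$ vectors in some $\mathbb R^N$, not necessarily distinct, each of squared norm at most $E=2k\mathcal E$. User $u$ maps $W_u$ to a vector $U_u$ of its modulation and transmits $A_uU_u\in\mathbb R^n$. The receiver observes

$$
Y=\sum_uA_uU_u+Z=AU+Z .
$$

The *one-hot* modulation of [3] consists of the $M$ coordinate vectors scaled by $\sqrt E$. The *antipodal* modulation is $\{\pm\sqrt{E/k}\}^k$. A *silent* user maps every message to zero. The per-user probability of error (PUPE) is $K^{-1}\sum_u\mathbb P[\hat W_u\ne W_u]$.

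### B. Many-user limit

We first let $n\to\infty$ with all other parameters fixed. We then let $k\to\infty$, allowing $\mu$, $\epsilon$ and the whole scheme to depend on $k$. We assume throughout that

$$
\mu\le1,\qquad\liminf_{k\to\infty}\mu k>0,\qquad0<\epsilon\le\tfrac12 . \tag{2}
$$

## III. Approximate message passing (AMP)

### A. Coupled codebooks

The users are divided into finitely many types, each with its own modulation. A column block $c$ of $A$ collects one coordinate of all users of one type. Let $\lambda_c$ be the fraction of users of that type. The rows are divided into $R$ equal blocks.

A *base matrix* is any nonnegative $B$ with $\sum_rB_{rc}=1$ for all $c$. The entries of $A$ are independent, with law $\mathcal N(0,RB_{rc}/n)$ in block $(r,c)$. This includes the $(\omega,\Lambda,\rho)$ matrices of [2], [3]. Since $\|A_uU_u\|^2$ concentrates at $\|U_u\|^2$, the codewords meet the energy constraint up to an arbitrarily small slack, as in [3].

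### B. Scalar channels

Let $U_c$ have the marginal law of an entry in block $c$. Let $I_c(s)$ and $\operatorname{mmse}_c(s)$ be the mutual information and minimum mean squared error of the channel $\sqrt s\,U_c+Z$. By [14], $I_c'=\frac12\operatorname{mmse}_c$, so $I_c$ is nondecreasing and concave. State evolution starts from $s^0=0$ and reads

$$
z_r(s)=\mu R\sum_c\lambda_cB_{rc}\operatorname{mmse}_c(s_c),\qquad s_c^{t+1}=\sum_r\frac{B_{rc}}{1+z_r(s^t)} . \tag{3}
$$

### C. Algorithm

The receiver runs the AMP iteration of [2], [3] for a finite number $t$ of steps, starting from the prior mean. It denoises each entry by the posterior mean for that entry's marginal law. It then decides each message by any function of that user's $N$ effective observations.

By the state evolution theorem [15], the empirical law of entries and effective observations in block $c$ converges to that of $(U_c,U_c+Z/\sqrt{s_c^t})$. Given $U$, the algorithm's law is invariant under permutations of columns that have the same block and the same entry of $U$. The noises in one user's $N$ observations are therefore asymptotically independent. So each user faces the channel

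$$
V_j=\sqrt{s^t_{c(j)}}\,U_j+Z_j,\qquad j\in[N]. \tag{4}
$$

**Definition 1.** $\mathcal E_{\rm sc}$ is the infimum of the $\mathcal E$ for which some types, modulations, base matrix and $t$ make the maximum-likelihood (ML) error on (4), averaged over users, at most $\epsilon$. We define $\kappa_{\rm sc}$ by $\mathcal E_{\rm sc}=\mathcal E(\kappa_{\rm sc})$.

## IV. Main results

We begin with two facts about (3). Suppose the non-silent users have density $\nu$ and share one modulation. Put $\mathsf I(s)=\sum_{j\le N}I_j(s)$ and

$$
\mathcal F(s)=\nu\,\mathsf I(s)+\tfrac12(s-1-\ln s),\qquad0<s\le1 .
$$

**Lemma IV.1** (threshold saturation; [2, Theorem 2], [11]). *If every global minimizer of $\mathcal F$ exceeds $s_*$, then some $(\omega,\Lambda,\rho)$ base matrix and some $t$ give $s_c^t>s_*$ for all non-silent blocks. The same holds for the joint denoiser, with $\mathsf I(s)=I(U_u;\sqrt sU_u+Z)$.*

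The scalar statement is the joint one applied to the product of the marginals. The second fact holds for every scheme.

**Lemma IV.2.** *For all $t$ and all $s_0\in(0,1)$,*

$$
\mu\sum_c\lambda_c\,[I_c(s_c^t)-I_c(s_0)]_+\le\tfrac12(s_0-1-\ln s_0).
$$

*Proof.* Set $y_r^0=s_0$ and $y_r^{t+1}=\max\{s_0,1/(1+z_r(B^\top y^t))\}$. By monotonicity, $(B^\top y^t)_c\ge\max\{s_0,s_c^t\}$. Consider

$$
\Psi(y)=2\mu\sum_c\lambda_cI_c((B^\top y)_c)+\frac1R\sum_r(y_r-1-\ln y_r).
$$

The first term is concave, with partial derivatives $z_r/R$. Replacing it by its tangent plane at $y^t$ gives an upper bound on $\Psi$, and $y^{t+1}$ minimizes that bound over $[s_0,1]^R$. Hence $\Psi(y^t)\le\Psi(y^0)$. Dropping the nonnegative second term of $\Psi(y^t)$ gives the claim. ∎

### A. Achievability

**Theorem IV.3.** *Assume (2) and $\ln(1/\epsilon)=o(k)$. Then $\kappa_{\rm sc}\le(1+o(1))\kappa_0$. This is attained with some silent users, the rest using one-hot modulation if $4\nu^2k\le1$ and antipodal modulation otherwise. With the joint denoiser, one-hot modulation attains $\mathcal E(o(1))$.*

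*Proof.* Let $\epsilon_1=\min\{\epsilon,k^{-3}\}$, and silence all but a density $\nu/(1-\epsilon_1)$ of users. It suffices to give the others error $M^{-\Omega(1)}$, which is eventually below $\epsilon_1$. At fixed $E$, this change of density moves $\kappa$ by $O(k^{-2})=o(\kappa_0)$, so we keep writing $\nu$. Fix $\delta>0$ and put $P=\nu E$, so that $\frac12\ln(1+P)=\nu(L+\kappa)$.

*One-hot modulation.* Take $\kappa=1+\delta$ for the scalar denoiser and $\kappa=\delta$ for the joint one. The entropy $H=\mathsf I(\infty)$ is $Mh(1/M)\le L+1$ or $L$, respectively. In both cases

$$
\mathcal F(1)\le\nu H\le\tfrac12\ln(1+P)-\nu\delta .
$$

Let $x=Es$, fix a small $\zeta>0$, and consider three ranges.

First let $x\le2(1-\zeta)L$. The joint information is $x/2$ minus the divergence of the output from pure noise. By Jensen's inequality, this divergence is at most

$$
\mathbb E\ln\big(1+e^{x/2+\sqrt xZ}/M\big)\le\zeta^{-1}M^{-\zeta}e^{\zeta(1+\zeta)x/2}\le\zeta^{-1}M^{-\zeta^3}.
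$$

The sum of the marginal informations is at least the joint information. So for both denoisers,

$$
\mathcal F(s)\ge\tfrac12(Ps+s-1-\ln s)-o(\nu)\ge\tfrac12\ln(1+P)-o(\nu)>\mathcal F(1).
$$

Next let $|x-2L|\le2\zeta L$. Monotonicity of $\mathsf I$ gives

$$
\mathcal F(s)-\mathcal F(1)\ge\tfrac12(s-1-\ln s)-\nu(\zeta L+2).
$$

The quantity $b=2\nu L$ is bounded away from zero. For small $\zeta$ we have $s\le(1+\zeta)b/(e^b-1)\le e^{-b/4}$. The first term on the right is thus at least a fixed multiple of $b$, and the difference is positive for small $\zeta$.

All minimizers therefore lie in the third range, $x>2(1+\zeta)L$. Put $a=1/(1+\zeta/2)$ and apply $h(y)\le C_a\,y^a(1-y)^{1-a}$ to each entry's posterior. The marginal equivocations sum to at most

$$
C_aM^{1-a}e^{-a(1-a)x/2}=M^{-\Omega(1)} .
$$

This bounds the equivocation of the message, and hence the ML error. Lemma IV.1 completes this case.

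*Antipodal modulation.* Put $\alpha=\nu k\ge\sqrt k/2$ and $\kappa=(1+\delta)/(4\nu^2k)$. Then $P\ge4^\alpha-1$ and

$$
\mathcal F(1)\le\nu L=\tfrac12\ln P-\frac{1+\delta-o(1)}{4\alpha}.
$$

Let $x=Es/k$ and $y=\alpha x=Ps$, and let $I_\pm$ be the information of a uniform sign. Then

$$
\mathcal F(s)\ge\alpha I_\pm(x)+\tfrac12(\ln P-1-\ln y).
$$

The mmse of a sign is at least $1-x$, so $I_\pm(x)\ge x/2-x^2/4$. For $x\le1$ this gives

$$
\mathcal F(s)-\tfrac12\ln P\ge\tfrac12(y-1-\ln y)-\frac{y^2}{4\alpha}\ge-\frac{1+o(1)}{4\alpha}.
$$

The last step holds because $y^2/(4\alpha)\le y/4$, so the middle expression can be negative only when $y=1+o(1)$. For $1\le x\le\alpha$ we have $\mathcal F(s)-\frac12\ln P\ge\alpha I_\pm(1)-\frac12-\ln\alpha>0$.

So every minimizer has $x>\alpha$. There $\alpha(\ln2-I_\pm(x))\to0$, and $\mathcal F(s)\le\mathcal F(1)$ forces $s\to1$. Apply Lemma IV.1 with $s_*=1/2$. The error is at most $ke^{-P/(4\alpha)}\le1/M$ for large $k$. ∎

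**Remark 1.** The one-hot potential of [3] needs the full nat at every density in (2). If $0\le\kappa\le1-\delta$, the middle range is still excluded. In the third range,

$$
\mathcal F(s)\ge\nu(L+1-o(1))>\tfrac12\ln(1+P)\ge\mathcal F(1/(1+P)).
$$

All minimizers then lie in the first range, where decoding fails.

**Remark 2.** If $k\epsilon\to0$, Fano's inequality gives $\kappa\ge-o(1)$ for arbitrary codes and decoders. In that case $\kappa_{\rm sc}$ is, up to $o(1)$, the loss relative to the fundamental limit.

### B. Converse

**Theorem IV.4.** *Under (2), $\kappa_{\rm sc}\ge\kappa_0+\ln(1-\epsilon)-o(1)$.*

We will bound each user's contribution to Lemma IV.2 from below. The difficulty is that a message may be decodable even though its individual entries are not. Our first tool rounds each entry to a discrete symbol whose entropy is controlled by mutual information.

Let $X$ be a real random variable with finite support. Let $f$ be the density of $V=X+Z$, and let $\eta(v)=\mathbb E[X\mid V=v]$, which is nondecreasing. For $a$ in the support, define

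$$
d(a)=\mathbb E\ln\frac{\varphi(Z)}{f(a+Z)},\qquad\ell_a(z)=d(a)-\ln\frac{\varphi(z)}{f(a+z)},
$$

$$
r(a)=\mathbb E|\ell_a(Z)|,\qquad\sigma(a)=\mathbb E\min\{\ell_a(Z)^2,|\ell_a(Z)|\}.
$$

Then $\mathbb E\ell_a(Z)=0$, $r\le\sqrt\sigma+\sigma$, and $\ell_a'(z)=\eta(a+z)-a$. In particular $\ell_a$ is convex. A convex function and its slope on an interval are controlled by its $L^1$ norm on a larger interval, so

$$
|\ell_a(z)|+|\ell_a'(z)|\le C_T\,r(a)\qquad(|z|\le T). \tag{5}
$$

**Lemma IV.5.** *There are a map $a\mapsto\hat a$ of the support into itself and a probability mass function $\pi$ on the support such that*

$$
|\hat a-a|\le C\big(\sqrt{\sigma(a)}+\sigma(a)\big),\qquad-\ln\pi(\hat a)\le d(a)+C\sigma(a).
$$

*Proof.* Scan the support in order of nondecreasing $\sigma$. Keep a point as a *centre* if it is at distance at least 3 from all earlier centres. Every $a$ then has a centre $a^\circ$ with $|a-a^\circ|<3$ and $\sigma(a^\circ)\le\sigma(a)$.

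Call $a$ *sharp* if $\sigma(a)\le\sigma_0$. By (5), we can choose the absolute constant $\sigma_0\le1$ so that $|\eta(v)-a|\le1/20$ whenever $a$ is sharp and $|v-a|\le3$.

For a sharp centre $b$, let $J_b$ be the component containing $b$ of

$$
\{v:|\eta(v)-b|\le\tfrac12\max(1,|v-b|)\}.
$$

It is a closed interval containing $[b-3,b+3]$. On it, $\eta(v)<v$ for $v\ge b+1$ and $\eta(v)>v$ for $v\le b-1$. If $J_b$ and $J_{b'}$ met for $b<b'$, they would share a point of $[b+1,b'-1]$, which is impossible.

Assign $J_b$ to $b$, and every remaining real number to its nearest centre. This partitions $\mathbb R$ into cells. Let $\pi(b)$ be the probability that $V$ lies in the cell of $b$. We will choose $\hat a$ so that the probability $p$ that $a+Z$ misses the cell of $\hat a$ satisfies

$$
p\le C\sigma(a),\qquad1-p\ge1/C. \tag{6}
$$

*Sharp $a$.* Take $\hat a=b=a^\circ$. Comparing both points with $\eta(a)$ and using (5) gives $|a-b|\le\min\{1/10,C\sqrt{\sigma(a)}\}$. Suppose $J_b$ has a finite right endpoint $v=a+z_0$. Then $z_0\ge2$ and $\eta(v)-b=(v-b)/2$, so $\ell_a'\ge z_0/3$ on $[z_0,\infty)$. Hence $|\ell_a|\ge1$ throughout one of the sets

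$$
[z_0,z_0+1/z_0],\qquad[z_0+7/z_0,\infty).
$$

Each has Gaussian measure at least $\mathbb P[Z>z_0]/C$. Thus $\mathbb P[Z>z_0]\le C\sigma(a)$. The left endpoint is treated in the same way. Since $J_b\supset[a-2,a+2]$, (6) follows.

*Other $a$.* The interval $[a-1,a+1]$ meets at most four cells. Let $\hat a$ be the centre whose cell has the largest Gaussian mass within it. Then (6) holds because $\sigma(a)>\sigma_0$. Take $v$ in both this cell and the interval. Either $|v-\hat a|\le4$, or $v\in J_{\hat a}$ and

$$
|v-\hat a|\le2|\eta(v)-v|\le2+Cr(a).
$$

This proves the distance bound.

In both cases, let $\Omega$ be the event that $a+Z$ lies in the cell of $\hat a$. By Jensen's inequality,

$$
\pi(\hat a)=e^{-d(a)}\mathbb E[e^{\ell_a(Z)}1_\Omega]\ge e^{-d(a)}(1-p)\exp\mathbb E[\ell_a(Z)\mid\Omega].
$$

Finally $|\mathbb E[\ell_a1_\Omega]|=|\mathbb E[\ell_a1_{\Omega^c}]|\le\sigma(a)+p$, and (6) finishes the proof. ∎

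Now consider a single-user code $X=x(W)\in\mathbb R^N$, with $W$ uniform on $[M]$ and output $V=X+Z$. Here $M$ need not be a power of two, and $k=\log_2M$. Let $g\in[0,1]^N$, write $gX$ for the entrywise product, and suppose $\|gX\|^2\le\Gamma$ always. Define

$$
\mathsf C=\sum_j\big[I(X_j;V_j)-I(X_j;g_jX_j+Z_j)\big],\qquad\kappa_\Gamma=\min\Big\{1,\frac{\Gamma^2}{4k}\Big\}.
$$

Let $Q=\prod_jP_{V_j}$ and $D=D(P_V\|Q)$, and put $\Delta=\Gamma/2-\sum_jI(X_j;g_jX_j+Z_j)$. Since $\sum_jI(X_j;V_j)=I(W;V)+D$,

$$
\mathsf C=L-\Gamma/2-H(W|V)+D+\Delta. \tag{7}
$$

With $v_j=\operatorname{Var}(g_jX_j)$, the Gaussian capacity bound gives

$$
2\Delta\ge\Big(\Gamma-\sum_jv_j\Big)+\sum_j\big(v_j-\ln(1+v_j)\big)\ge0. \tag{8}
$$

The next lemma is the core of the converse. Either the energy sits in about $k$ or fewer coordinates, which makes $\Delta$ large, or part of it sits in rare spikes, which forces $D\ge1-o(1)$.

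**Lemma IV.6.** *For every sequence of such codes with $M\to\infty$ and $H(W|V)\to0$, we have $D+\Delta\ge\kappa_\Gamma-o(1)$.*

*Proof.* Suppose that $D+\Delta\le\kappa_\Gamma-\delta_0$ along a subsequence, with $\delta_0>0$. Then $D,\Delta\le1$ and $\Gamma\to\infty$. By (8), $\mathbb E[\Gamma-\|gX\|^2]+\|\mathbb E\,gX\|^2\le2$ and $v_j\le4$. So the energy shares $\xi_j=(g_jX_j)^2/\Gamma$ satisfy

$$
\sum_j\xi_j\le1,\qquad\mathbb E\sum_j\xi_j\to1,\qquad\max_j\mathbb E\xi_j\to0. \tag{9}
$$

*Step 1: comparison with a product law.* Apply Lemma IV.5 to each coordinate. This gives a rounded word $\hat X$ and a product law $\pi=\prod_j\pi_j$. The information density with respect to $Q$ is

$$
\imath=\sum_j\big[d_j(X_j)-\ell_{j,X_j}(Z_j)\big]=L+\ln P(W|V)+\ln\frac{dP_V}{dQ}(V).
$$

Hence $\mathbb E|\imath-L|\le H(W|V)+D+2/e\le2$ for large $M$.

For $\tau\ge8$, let $\mathcal G_\tau$ be the set of messages $w$ with $\mathbb E[|\imath-L|\mid W=w]\le\tau$ and conditional ML error at most $\sqrt{H(W|V)}$. The average ML error is at most $H(W|V)$, so $\mathbb P[W\notin\mathcal G_\tau]\le2/\tau+o(1)$.

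Fix $w\in\mathcal G_\tau$, and write $x=x(w)$ and $\ell_j=\ell_{j,x_j}(Z_j)$. These variables are independent and centered. Therefore

$$
\sum_jd_j(x_j)\le L+\tau,\qquad r_j(x_j)\le\mathbb E\Big|\sum_i\ell_i\Big|\le2\tau. \tag{10}
$$

Put $S=(\sum_j\ell_j^2)^{1/2}$. The Marcinkiewicz–Zygmund inequality gives $m:=\mathbb ES\le C\,\mathbb E|\sum_j\ell_j|\le C\tau$. Using $S\le|\ell_j|+(\sum_{i\ne j}\ell_i^2)^{1/2}$, independence and Jensen's inequality,

$$
m=\sum_j\mathbb E\frac{\ell_j^2}{S}\ge\sum_j\mathbb E\frac{\ell_j^2}{|\ell_j|+m}\ge\frac{\sum_j\sigma_j(x_j)}{1+m}.
$$

Lemma IV.5 now yields

$$
\|\hat x-x\|\le C_\tau,\qquad\pi(\hat x)\ge\frac1{C_\tau M}. \tag{11}
$$

Two words at bounded distance cannot both have vanishing error. So rounding is injective on $\mathcal G_\tau$ for large $M$, and every set $\mathcal B$ satisfies

$$
\mathbb P[\hat X\in\mathcal B]\le C_\tau\,\pi(\mathcal B)+2/\tau+o(1). \tag{12}
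$$

*Step 2: biased coordinates rarely move.* Take $\tau=8$. At least $2M/3$ distinct words have $\pi$-mass at least $1/(CM)$, and at most $M/3$ words have mass at least $3/M$. So under $\pi$, the sum of independent terms $-\sum_j\ln\pi_j(x_j)$ lies in a fixed interval of length $C$ with probability at least $1/C$.

Fix $\zeta\in(0,1/4)$, and put $\mathcal L(G)=\sup_y\mathbb P[y\le G\le y+\zeta]$. The Kolmogorov–Rogozin inequality [16] states that, for independent $G_j$,

$$
\mathcal L\Big(\sum_jG_j\Big)\le C\Big(\sum_j(1-\mathcal L(G_j))\Big)^{-1/2}.
$$

Let $\beta_j=1-\max_x\pi_j(x)$, and call $j$ *biased* if $\beta_j\le1/2-\zeta$. For such $j$, the value of $-\ln\pi_j$ at the mode is more than $\zeta$ from its other values. Its concentration function is therefore $1-\beta_j$, and

$$
\sum_{j\text{ biased}}\beta_j\le C/\zeta^2. \tag{13}
$$

Every other coordinate has $\max\pi_j<1/2+\zeta$. By (11), the number of those coordinates is at most

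$$
N_\zeta=\Big\lceil\frac{L+C}{-\ln(1/2+\zeta)}\Big\rceil. \tag{14}
$$

By (9), we may pass to a subsequence along which $\sum_j\mathbb E\psi(\xi_j)\to\int\psi\,d\Pi$ for every continuous $\psi$ vanishing near zero. Here $\Pi$ is a measure on $(0,1]$ with $\theta:=\int y\,d\Pi(y)\le1$. The number $\theta$ is the limiting share of energy in spikes.

*Step 3: the case $\theta=0$.* Now $\max_j\xi_j\to0$ in probability. Take two independent copies of $X$. By (12) and (13), their roundings disagree on only $O_P(1)$ biased coordinates. These contribute $o_P(\Gamma)$ to the squared distance between the copies of $gX$. By (11), the remaining biased coordinates contribute $O_P(1)$. The squared distance never exceeds $4\Gamma$, so

$$
\sum_{j\text{ biased}}v_j=o(\Gamma).
$$

Since $\sum_jv_j\ge\Gamma-2$, at most $N_\zeta$ coordinates carry total variance $\Gamma'=(1-o(1))\Gamma$. Convexity in (8) gives

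$$
2\Delta\ge\Gamma'-N_\zeta\ln(1+\Gamma'/N_\zeta).
$$

As $\Delta\le1$, this forces $\Gamma'/N_\zeta\to0$. Hence $\Delta\ge(1-o(1))\Gamma^2/(4N_\zeta)$. By (14), $N_\zeta/k$ is arbitrarily close to 1 for small $\zeta$ and large $M$. This contradicts $\Delta\le\kappa_\Gamma-\delta_0$.

*Step 4: the case $\theta>0$.* We construct a test between $P_V$ and $Q$. For $0<\gamma<1$, put

$$
T_\gamma(x)=\sum_j\Big(\frac{(g_jx_j)^2}\Gamma-\gamma\Big)_+,\qquad\Phi_\gamma(x)=\sum_j\min\Big\{\frac{(g_jx_j)^2}\Gamma,\gamma\Big\}.
$$

First we show that the spike energy $T_\gamma(X)$ is nearly constant. The function $\sqrt{\Phi_\gamma}$ is $\Gamma^{-1/2}$-Lipschitz, so (11) gives $\Phi_\gamma(\hat X)-\Phi_\gamma(X)\to0$ in probability. Under $\pi$, the variable $\Phi_\gamma$ has some mean $m_\gamma$ and variance at most $\gamma m_\gamma$. By (12) it is at most 2 with $\pi$-probability at least $1/C$, so Chebyshev's inequality gives $m_\gamma\le C$. Applying Chebyshev's inequality and (12) again, for any $\chi>0$,

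$$
\mathbb P[|\Phi_\gamma(\hat X)-m_\gamma|>\chi]\le C_\tau\gamma/\chi^2+2/\tau+o(1).
$$

By (9), $T_\gamma(X)+\Phi_\gamma(X)\to1$ in probability. Also $0\le T_\gamma(X)\le1$, and its mean tends to $\int(y-\gamma)_+d\Pi$. Since $\tau$ is arbitrary, for every $\chi>0$,

$$
\lim_{\gamma\to0}\limsup_{M\to\infty}\mathbb P[|T_\gamma(X)-\theta|>\chi]=0. \tag{15}
$$

Next we estimate $T_\gamma(X)$ from $V$. Given $V$, draw each $X_j'$ independently from the posterior of $X_j$ given $V_j$ alone. Each pair $(X_j,X_j')$ is exchangeable, so

$$
\mathbb E|T_\gamma(X')-T_\gamma(X)|\le2\sum_j\mathbb E\Big[1\{\xi_j>\gamma\}\min\Big\{1,\frac{2|X_j'-X_j|}{\sqrt\Gamma}\Big\}\Big]. \tag{16}
$$

The definition of $\ell_{j,a}$ gives

$$
\mathbb E[e^{\pm(X_j'-a)}\mid V_j=a+z]=e^{\ell_{j,a}(z\pm1)-\ell_{j,a}(z)} .
$$

By (5) and (10), $X_j'-X_j$ is therefore bounded in probability, uniformly over $j$ and over messages in $\mathcal G_\tau$. A word has at most $1/\gamma$ coordinates with $\xi_j>\gamma$. So (16) is at most $4/(\gamma\tau)+o(1)$ for every $\tau$, and it tends to zero. Thus (15) also holds for $T_\gamma(X')$ when $V\sim P_V$.

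When $V\sim Q$, the $X_j'$ are independent and have the laws of the $X_j$. By (9), for $u>0$,

$$
\mathbb E_Qe^{-uT_\gamma(X')}\to\exp\Big(-\int\big(1-e^{-u(y-\gamma)_+}\big)\,d\Pi(y)\Big).
$$

As $\gamma\to0$, this limit law converges to that of $\Sigma$, the sum of the points of a Poisson process with intensity $\Pi$.

We claim that $\mathbb P[\Sigma=\theta]\le1/e$. If $\Pi$ has finite mass $\lambda$, then $\Sigma$ is a strictly increasing random walk stopped at an independent Poisson time. The walk visits $\theta$ at most once, and not at time zero. Hence

$$
\mathbb P[\Sigma=\theta]\le\max_{i\ge1}e^{-\lambda}\lambda^i/i!\le1/e.
$$

If $\Pi$ has infinite mass, condition on the points at most $\gamma$. The same argument gives the bound $\max_{i\ge0}e^{-\lambda}\lambda^i/i!$ with $\lambda=\Pi((\gamma,1])$, and this tends to zero with $\gamma$.

Given $\delta>0$, choose $\chi$ with $\mathbb P[|\Sigma-\theta|\le\chi]<1/e+\delta$. For small $\gamma$ and large $M$, the event $|T_\gamma(X')-\theta|\le\chi$ has probability at least $1-\delta$ under $P_V$ and at most $1/e+\delta$ under $Q$. Data processing, followed by $\delta\to0$, gives $\liminf D\ge1$. This contradicts $D\le1-\delta_0$. ∎

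We now remove the assumption that the code is reliable.

**Lemma IV.7.** *Fix $c_0>0$. Uniformly over codes with $\Gamma/2\le(1-c_0)L$ and ML success probability $p$,*

$$
\mathsf C\ge\phi(p)-o(1),\qquad\phi(p):=p\,(L-\Gamma/2+\kappa_\Gamma+\ln p).
$$

*Proof.* It suffices to treat an arbitrary sequence of codes. Since $\mathsf C\ge0$, we may assume $p>3L^{-2}$. For a message $w$, put $\delta_{w'}=x(w')-x(w)$ and

$$
G_w(Z)=-\ln P(w\mid x(w)+Z)=\ln\sum_{w'}e^{\langle Z,\delta_{w'}\rangle-\|\delta_{w'}\|^2/2}.
$$

Keep the messages with $\mathbb P[G_w\le2\ln L]\ge L^{-2}$. Let this subcode have $qM$ words, ML error $\epsilon'$, equivocation $H'$ and cost $\mathsf C'$. The probability of a correct decision with posterior below $L^{-2}$ is at most $L^{-2}$. Hence

$$
p':=q(1-\epsilon')\ge p-2L^{-2}\ge L^{-2}.
$$

Realize $g_jX_j+Z_j$ as a degraded version $\tilde V_j$ of $V_j$. Then $\mathsf C=\sum_jI(X_j;V_j\mid\tilde V_j)$. Conditioning on whether the message is kept gives $\mathsf C\ge q\mathsf C'$.

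A term of the sum in $G_w$ with $\|\delta_{w'}\|>8\sqrt L$ exceeds $1/M$ with probability at most $M^{1/2-8}$. So, outside an event of probability $M^{-6}$, all such terms together change $G_w$ by at most $\ln2$. Without them, $G_w$ is $8\sqrt L$-Lipschitz. Gaussian concentration therefore gives $\mathbb P[G_w>L^{2/3}]\le L^{-3}$ for every kept $w$ and large $M$.

Passing to the subcode only decreases $G_w$. At most $\exp(L^{2/3})$ messages have posterior at least $\exp(-L^{2/3})$. Fano's inequality applied to this list gives

$$
H'\le h(\epsilon')+\epsilon'L^{2/3}+o(1).
$$

Put $L'=L+\ln q-\Gamma/2\ge c_0L/2$. If $\epsilon'\le L^{-3/4}$, then $H'\to0$, and (7) with Lemma IV.6 gives $\mathsf C'\ge L'+\kappa_\Gamma-o(1)$. Otherwise (7) gives $\mathsf C'\ge L'-H'\ge(1-\epsilon')L'+1$ for large $M$. In both cases, since $q\ge p'$,

$$
\mathsf C\ge p'(L'+\kappa_\Gamma)-o(1)\ge\phi(p')-o(1).
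$$

Finally, $0\le\phi'\le L+2$ on $[L^{-2},1]$, so $\phi(p')\ge\phi(p)-o(1)$.  ∎

*Proof of Theorem IV.4.* Fix $\delta\in(0,1)$ and put $\kappa=\kappa_0+\ln(1-\epsilon)-\delta$. Suppose that, for infinitely many $k$, some scheme has PUPE at most $\epsilon$ with energy $E=2k\mathcal E(\kappa)$. Set

$$
s_0=e^{-2\nu(L+\kappa)},\qquad\Gamma=s_0E=\frac{1-s_0}\nu .
$$

By (2), $s_0$ is bounded away from 1. Hence

$$
\Gamma/2=(L+\kappa)\frac{1-s_0}{-\ln s_0}\le(1-c_0)L
$$

for a fixed $c_0>0$. Also $\kappa_\Gamma=\kappa_0+o(1)$. Indeed, $s_0\to0$ when $\nu\ge k^{-3/4}$, and otherwise both quantities eventually equal 1.

For each user in (4), take $X_j=\sqrt{s^t_{c(j)}}\,U_j$, and choose $g_j$ so that $g_jX_j=\sqrt{\min\{s_0,s^t_{c(j)}\}}\,U_j$. Then $\|gX\|^2\le\Gamma$. Lemma IV.2 says that the average cost $\bar{\mathsf C}$ over users satisfies

$$
\mu\bar{\mathsf C}\le\tfrac12(s_0-1-\ln s_0)=\nu(L+\kappa-\Gamma/2).
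$$

The function $\phi$ is convex, and it is increasing on $[1/2,1]$. Lemma IV.7 therefore gives

$$
\mu\bar{\mathsf C}\ge\mu\big(\phi(1-\epsilon)-o(1)\big)=\nu\big(L+\kappa+\delta-\Gamma/2-o(1)\big),
$$

a contradiction. ∎

## V. Numerical evaluation

The table gives $10\log_{10}(\mathcal E(\kappa)/\mathcal E(0))$ at $k=100$. It evaluates the leading terms (1) only, so its entries are not bounds at finite $k$.

| Active density $\nu$ | 0.01 | 0.02 | 0.05 | 0.10 | 0.20 |
|---|---|---|---|---|---|
| One-hot modulation, $\kappa=1$ (dB) | 0.12 | 0.19 | 0.43 | 0.87 | 1.74 |
| Best modulation, $\kappa=\kappa_0$ (dB) | 0.12 | 0.19 | 0.43 | 0.22 | 0.11 |

The one-hot loss keeps growing with the density. The optimal loss peaks at $\nu=1/(2\sqrt k)$, where it is about $4.34/\sqrt k$ dB. At $\epsilon=10^{-3}$, the term $\ln(1-\epsilon)$ separating the two theorems is about $0.001$ nat in size. We do not know whether that term can be removed for fixed $\epsilon$, and we have not treated the fading MAC of [3].
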